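# Link Shift: The Exact Learning Exponent of Large Sensing Arrays with Latent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing systems are often trained over one set of wireless links and deployed over another. CREWS counters such shifts with feature replay and encoder alignment. We determine how much any training method can achieve when the receivers are conditionally independent given a latent context and report over known, independent links of finitely many finite-alphabet types. Let $\kappa$ be the worst-case ratio of the Fisher information of a training link to that of its deployment counterpart, capped at 1. Suppose that the number of contexts and the number of receivers of each type grow faster than $\log n$ but slower than every power of $n$. Then the minimax excess error after $n$ training rounds is $n^{-\kappa/2+o(1)}$. The lower bound covers every replay rule and architecture. The upper bound rests on a new interpolation inequality for mixtures of product distributions, whose constants depend on neither the dimension nor the alphabets. In this regime, the Straggler Reversal scenario of CREWS has rate $n^{-1/18+o(1)}$, while training with bit errors for an error-free deployment admits no polynomial rate.

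## 1 Introduction

Collaborative WiFi sensing recognizes activities by fusing the views of many receivers. The links that carry these views lose and corrupt data, and they change over time. Chen et al. [1] address this with CREWS, which mean-pools the features that arrive, aligns the encoders, and replays cached features of absent receivers. In their Straggler Reversal experiment, two groups of receivers exchange dropout probabilities 0.1 and 0.9 between training and testing. CREWS still reaches 94.5% accuracy on their dataset.

It remains open how far such methods can go. The convergence theorem of [1] concerns the training objective, whereas the quantity of interest is the error over the deployment links. Determining this error poses two challenges. First, a lower bound must account for every way of recombining past observations. Second, a matching learner must handle exponentially many receiver subsets, most of which never occur in training.

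Earlier theory treats particular links and targets, such as recovering a population of strings [2–5] or learning a halfspace from erased examples [6]. To our knowledge, it does not give the exponent for latent-context models, even under pure dropouts.

In this paper, we show that a single-receiver quantity, the Fisher ratio $\kappa$, gives the exponent for the whole array. We work with conditionally independent receivers and known finite-alphabet links. Our contributions are as follows.

- **A lower bound.** If $\omega(\log n)$ contexts are allowed and $\omega(\log n)$ receivers undergo a shift with ratio $\kappa$, every learner has worst-case excess error at least $n^{-\kappa/2-o(1)}$.
- **A transfer inequality.** For two mixtures of $m$ product distributions and $\kappa>0$, the total variation distance in deployment is at most a power of $2m$ times the Hellinger distance in training raised to an exponent arbitrarily close to $\kappa$.
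- **The exact exponent.** The bounds match when the numbers of receivers and contexts are also $n^{o(1)}$. At the level of exponents, $n$ training rounds are then worth exactly $n^{\kappa}$ labeled rounds collected after deployment.

## 2 Related Work

### 2.1 Learning from Incomplete Observations

Population recovery [2] asks for the probabilities of binary strings from erased or noisy copies. Moitra and Saks [3] gave a polynomial bound for erasures. Polyanskiy, Suresh and Wu [4] found the sharp sample complexity $\varepsilon^{-2\max\{1,(1-p)/p\}}$ at retention probability $p$, up to logarithms. Both works use complex analysis, and our use of a three-lines argument follows [4]. De, Saks and Tang [5] gave polynomial bounds for sparse populations under bit flips. In these works each mixture component is a single string, and the error is measured string by string.

Kou, Wang and Meka [6] learn margin halfspaces from erased examples, with sample complexity $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ at constant accuracy in dimension $d$ and margin $\gamma$. Missingness shift and nonparametric classification with missing data are studied in [7, 8]. Transfer of Deep Sets to larger sets is analyzed in [9] for regular parametric models. Our components are arbitrary product distributions, and both of our links are arbitrary finite channels.

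### 2.2 Channel Comparison and Deconvolution

The case $\kappa=1$ is the less-noisy order of Körner and Marton [10], through its $\chi^2$ characterization [11]. That order tensorizes [12], so the Hellinger distance in deployment is then at most the one in training. Our inequality shows what survives when the order fails, and its receiver-by-receiver step is modeled on this tensorization.

Oscillating perturbations are the classical route to deconvolution lower bounds [13]. Lee and Kennedy [14] recently used them for binomial mixing densities. We use the same device while tracking the exact constant in the exponent for a general pair of links.

## 3 Motivation and Problem Formulation

### 3.1 Primer on Links and Fisher Information

A *link* $U$ is a channel between finite alphabets. One output may stand for a missed deadline, and outputs that no input can produce are discarded. For a strictly positive input distribution $\theta$ and a zero-sum vector $v$, put

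$$I_U(\theta,v)=\sum_o \frac{|(Uv)(o)|^2}{(U\theta)(o)} .$$

This is the Fisher information of the output along the path $\theta+uv$, at $u=0$. For links $V,W$ with a common input alphabet, the *Fisher ratio* is

$$\kappa(V,W)=\max\{\kappa\in[0,1]:\ I_V(\theta,v)\ge\kappa I_W(\theta,v)\ \text{for all }\theta,v\}. \tag{1}$$

The inequality extends to complex $v$ by separating real and imaginary parts. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

### 3.2 Collaborative Inference under Link Shift

CREWS motivates its aggregator by a latent context, such as the activity, position and environment, given which the views are independent [1, Eq. (5)]. We adopt this model and allow the receivers to differ. Let $\mathcal M_m$ be the set of laws of $(Y,X_1,\dots,X_K)$ that are mixtures of at most $m$ product distributions. Here $Y$ is a label with at least two possible values and $X_k$ is the measurement of receiver $k$. These variables each take at most $A$ values.

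Receiver $k$ reports over a link $V_k$ in training and a link $W_k$ in deployment. Links act independently, and labels are recorded exactly. We write $VP$ and $WP$ for the two laws of a labeled round, and set $\kappa=\min_k\kappa(V_k,W_k)$.

### 3.3 Problem Definition

The learner knows the links. It sees $n$ independent rounds from $VP$ and $n_0\ge0$ independent calibration rounds from $WP$, and outputs a classifier $\hat g$ of the deployment outputs. The minimax excess error is

$$\mathcal R=\inf_{\hat g}\ \sup_{P\in\mathcal M_m}\ \mathbb E\Big[\mathrm{err}_{WP}(\hat g)-\min_g \mathrm{err}_{WP}(g)\Big].$$

The infimum ranges over all randomized procedures. Under dropouts it includes CREWS, whose encoders, caches and aggregator depend only on the labels and the measurements of receivers that met the deadline.

## 4 Limits of Learning under Link Shift

### 4.1 A Barrier for Every Training Method

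**Hiding the label in a fine oscillation.** Let many receivers emit from $\theta+uv$, where $u$ is part of the context and $(\theta,v)$ nearly attains (1). Together, $J$ receivers locate $u$ with variance about $1/(JI_U)$. If the label depends on $\cos(\omega u)$, a link $U$ therefore attenuates the signal by about $\exp(-\omega^2/(2JI_U))$. An attenuation of $n^{-1/2}$ in training corresponds to only $n^{-\kappa/2}$ in deployment. Appendix A makes this precise.

**Theorem 1 (Lower Bound).** *Fix links $V_*,W_*$ and $\beta\in[0,1]$. Suppose that at least $J_n$ receivers use $V_*$ in training and $W_*$ in deployment, that $\min(J_n,m)/\log n\to\infty$, and that $1+n_0\le n^{\beta+o(1)}$. Then, with $r=\max\{\kappa(V_*,W_*),\beta\}$,*

$$\mathcal R\ge n^{-r/2-o(1)} .$$

**Consequence for convergence guarantees.** The same example limits stationarity bounds for the deployment objective, even in a convex problem with one parameter.

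**Corollary 1.** *Under the assumptions of Theorem 1, for each $\varepsilon>0$ and all large $n$ there is a $\pm1$-valued function $\Psi$ of the deployment outputs with the following property. For labels $Y=\pm1$, let $\mathcal F_P(\phi)=\mathbb E_{WP}\log(1+e^{-\phi Y\Psi})$. Every estimator $\hat\phi$ satisfies*

$$\sup_{P\in\mathcal M_m}\mathbb E\,|\mathcal F_P'(\hat\phi)|^2\ge n^{-r-\varepsilon}.$$

Chen et al. argue that replay moves the aggregator toward the full-participation optimum. At availability $p$ and without calibration, Corollary 1 shows that no replay rule can guarantee a squared gradient below $n^{-p-o(1)}$ for that objective in large arrays. This does not contradict their theorem, which concerns the training objective.

### 4.2 Transfer from Training to Deployment

**A dimension-free inequality.** The main technical result states that no other way of hiding the label does substantially better.

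**Theorem 2 (Transfer Inequality).** *Let $P,Q$ be mixtures of at most $m$ product distributions on finite alphabets. Let $V=\bigotimes V_k$ and $W=\bigotimes W_k$ satisfy $\kappa(V_k,W_k)\ge\kappa>0$ for all $k$. For every $\eta\in(0,1)$,*

$$\mathrm{TV}(WP,WQ)\ \le\ (2m)^{16/(\eta^2\kappa)}\;H(VP,VQ)^{(1-\eta)^2\kappa}. \tag{2}$$

The proof writes the left side as $|F(1)|$ for a random analytic function $F$. Informally, $F(z)$ views each deployment link at the complex rate $1/z$. Just to the right of $\operatorname{Re}z=0$, it is typically at most a power of $2m$. Just beyond $\operatorname{Re}z=1/\kappa$, it is also controlled by the training distance. The point $z=1$ lies about a fraction $\kappa$ of the way between these lines. Appendices B and C give the details.

**A matching learner.** Maximum likelihood over a finite grid turns (2) into a risk bound, proved in Appendix D.

**Theorem 3 (Upper Bound).** *There is an absolute constant $C$ such that, whenever $\kappa>0$ and $\eta\in(0,1)$,*

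$$\mathcal R\ \le\ 2\,(2m)^{16/(\eta^2\kappa)}\left(\frac{C\,mKA\log(2mKAn)}{n}\right)^{(1-\eta)^2\kappa/2}. \tag{3}$$

*If the links only drop measurements, independently of their values, the classifier attaining (3) depends only on the number of arrivals and the mean of their $m$-dimensional embeddings.*

### 4.3 Minimax Analysis

**Theorem 4 (Exact Exponent).** *Fix the alphabets, $\beta\in[0,1]$, and a finite list of link pairs from which all $(V_k,W_k)$ are taken. Suppose that each pair is used by $\omega(\log n)$ receivers, that $m=\omega(\log n)$ and $mK=n^{o(1)}$, and that $1+n_0=n^{\beta+o(1)}$. Then*

$$\mathcal R=n^{-\max\{\kappa,\beta\}/2+o(1)} .$$

*Proof.* For the lower bound, apply Theorem 1 to a pair attaining $\kappa$. If $\kappa>0$, Theorem 3 gives $\mathcal R\le n^{-(1-\eta)^2\kappa/2+o(1)}$ for each fixed $\eta$. If $\beta>0$, applying it to the calibration rounds with $V=W$ gives $\mathcal R\le n^{-(1-\eta)^2\beta/2+o(1)}$. Let $\eta\to0$. If $\kappa=\beta=0$, use $\mathcal R\le1$. ∎

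Each part of the exponent has a direct meaning. The *Fisher ratio* is set by the worst group of receivers, however reliable the others are. The *calibration term* improves the exponent exactly when $\beta>\kappa$. The *number of subsets* $2^K$ does not appear, since $K$ enters (3) only through the number of parameters.

## 5 Evaluation of the Exponent

### 5.1 Dropouts and Straggler Reversal

A link with availability $p$ has $I=p\sum_x v(x)^2/\theta(x)$. A shift from availability $p$ to $q$ therefore has $\kappa=\min\{1,p/q\}$. Table 1 evaluates this at the dropout rates used in [1].

**Table 1.** Minimax excess error in the regime of Theorem 4 with $n_0=0$, up to factors $n^{o(1)}$. The last two rows use binary measurements and no dropouts.

| Training → deployment | $\kappa$ | Excess error |
|---|---|---|
| Unchanged links | 1 | $n^{-1/2}$ |
| Dropout 0.3 → none | 0.7 | $n^{-0.35}$ |
| Dropout 0.5 → none | 0.5 | $n^{-1/4}$ |
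| Straggler Reversal, 0.9 ↔ 0.1 | 1/9 | $n^{-1/18}$ |
| Bit-error rate 2% → 1% | ≈ 0.485 | ≈ $n^{-0.242}$ |
| Fixed positive bit-error rate → none | 0 | $n^{-o(1)}$ |

Population recovery keeps the parametric rate up to dropout $1/2$ [4]. In our setting, every fixed positive dropout rate lowers the exponent for a fully available deployment.

### 5.2 Link Quality

Consider a binary link with availability $p$ and bit-error rate $e<1/2$. At the input law Bernoulli$(\vartheta)$ and direction $v=(-1,1)$,

$$I=\frac{p}{c_e+\vartheta(1-\vartheta)},\qquad c_e=\frac{e(1-e)}{(1-2e)^2}.$$

The ratio of two such expressions is monotone in $\vartheta(1-\vartheta)\in(0,1/4]$. A shift from $(p,e)$ to $(q,e')$ thus has

$$\kappa=\begin{cases}\min\Big\{1,\ \dfrac pq\cdot\dfrac{c_{e'}}{c_e}\Big\}, & e>e',\\[2ex] \min\Big\{1,\ \dfrac pq\cdot\dfrac{(1-2e)^2}{(1-2e')^2}\Big\}, & e\le e'.\end{cases}$$

Halving a small bit-error rate roughly halves the exponent. Taking $e>e'=0$ shows that the polynomial bound of [5] for sparse populations has no total variation analogue for general mixtures of products.

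### 5.3 Role of the Assumptions

**Array size.** Under fixed dropout rates and fixed alphabets, $K=o(\log n)$ leaves $n^{1-o(1)}$ complete rounds on $n^{o(1)}$ possible outcomes. The excess error is then at most $n^{-1/2+o(1)}$. Our bounds describe large arrays in the worst case and do not predict the accuracy of an eight-node testbed.

**Number of contexts.** Some restriction on $m$ is necessary. With $2^K$ contexts, the label can be the parity of $K$ uniform bits or its negation, and only complete rounds distinguish the two cases.

## 6 Conclusion

For large arrays of conditionally independent receivers with known links, the Fisher ratio determines the minimax exponent under the growth conditions of Theorem 4. Replay and alignment cannot improve this exponent. Improving it requires better training links or more than $n^{\kappa}$ calibration rounds. We have not optimized the power of $m$ in (2), and our estimator is not computationally efficient. Both questions remain open here, as does the case of unknown links.

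## References

[1] Y. Chen, Y. Zhou, X. Huang, P. Li. CREWS: Collaborative robust edge WiFi sensing with asynchronous and incomplete observations. arXiv:2605.30356, 2026.

[2] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.

[3] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[4] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[5] A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.

[6] Y. Kou, Y. Wang, R. Meka. Learning with erasures. arXiv:2612.39885.

[7] H. Zhou, S. Balakrishnan, Z. C. Lipton. Domain adaptation under missingness shift. arXiv:2211.02093.

[8] T. Sell, T. B. Berrett, T. I. Cannings. Nonparametric classification with missing data. arXiv:2305.11672.

[9] H. Jiang, Y. Wang, Y. Yang. Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119.

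[10] J. Körner, K. Marton. Comparison of two noisy channels. Topics in Information Theory, 1977.

[11] A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory, 2018.

[12] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. Convexity and Concentration, 2017.

[13] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist., 1991.

[14] J. Lee, E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[15] E. M. Stein, G. Weiss. Introduction to Fourier Analysis on Euclidean Spaces. Princeton, 1971.

[16] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist., 1995.

## Appendix A: Proof of the Lower Bound

Write $V,W$ for $V_*,W_*$ and $\kappa$ for their ratio. We assume $\kappa<1$ until the end of Section A.4. Constants $c>0$ may change from line to line but do not depend on $n$.

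### A.1 Construction

Fix $\delta\in(0,1)$. By (1), there are $\theta,v$ with $I_W(\theta,v)=1$ and $I_V(\theta,v)\le\kappa+\delta$. For $U\in\{V,W\}$, write $I_U=I_U(\theta,v)$ and $\varphi_U=Uv/U\theta$. The input law $\theta+uv$ gives the output law $(1+u\varphi_U)\,U\theta$. Let $\mathbb E_u$ denote expectation over independent outputs with this law. Then $\mathbb E_0\varphi_U=0$ and $\mathbb E_0\varphi_U^2=I_U$.

Choose $a>0$ so small that $\theta+uv$ is a probability vector for all $|u|\le a$, and for these $u$ and both links,

$$|u\varphi_U|\le\tfrac12,\qquad \mathbb E_u\varphi_U^2\le I_U+\delta,\qquad \frac{\varphi_U^2}{(1+u\varphi_U)^2}\le\varphi_U^2+\delta .$$

Set

$$J=\min\{J_n,\lfloor m/2\rfloor-1\},\qquad T=(r+6\delta)\log n,\qquad \lambda=\sqrt{T/J},\qquad \omega=J\lambda .$$

Thus $T\to\infty$ and $\lambda\to0$. Let $\pi$ be the probability density on $[-a,a]$ proportional to $e^{-\delta Ju^2/2}$.

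Under $P_\pm$, draw $(Y,u)\in\{-1,1\}\times[-a,a]$ with density $\frac12\pi(u)(1\pm Y\cos\omega u)$. Given $u$, let $J$ receivers with links $(V,W)$ emit independently from $\theta+uv$. All other receivers emit a fixed symbol, so their outputs can be ignored.

For each label, the law of the measurements depends only on the first $J$ moments of $u$. By Carathéodory's theorem, $J+1$ values of $u$ per label give the same law. Hence $P_\pm\in\mathcal M_m$.

For outputs $o=(o_1,\dots,o_J)$ of link $U$, define

$$\Lambda_o(u)=\prod_{k\le J}\big(1+u\varphi_U(o_k)\big),\qquad g_U(o)=\int\Lambda_o\,\pi\,du,\qquad f_U(o)=\int\Lambda_o\,\pi\cos(\omega u)\,du .$$

A labeled round has probability $\frac12\big(g_U(o)\pm Yf_U(o)\big)\prod_k(U\theta)(o_k)$. Note that $|f_U|\le g_U$ and $\mathbb E_0g_U=1$.

Let $\mathcal T_U=\{o:\sum_k\varphi_U(o_k)^2\le(I_U+2\delta)J\}$. Hoeffding's inequality, applied for each $u$, gives

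$$\mathbb E_0\big[g_U\mathbf 1_{\mathcal T_U^c}\big]\le e^{-cJ}. \tag{4}$$

### A.2 The Samples Do Not Reveal the Sign

Put $b=\lambda/(I_U+4\delta)$ and extend $\pi$ analytically. For $o\in\mathcal T_U$, $|u|\le a$ and $0\le y\le b$,

$$\frac{|\Lambda_o(u+iy)|}{\Lambda_o(u)}=\prod_k\Big(1+\frac{y^2\varphi_U(o_k)^2}{(1+u\varphi_U(o_k))^2}\Big)^{1/2}\le e^{(I_U+3\delta)Jy^2/2}.$$

Also $|\pi(u+iy)|=\pi(u)e^{\delta Jy^2/2}$. Therefore

$$\big|\Lambda_o(u+iy)\,\pi(u+iy)\,e^{i\omega(u+iy)}\big|\le\Lambda_o(u)\pi(u)\exp\Big(-J\lambda y+\tfrac12(I_U+4\delta)Jy^2\Big).$$

The last factor is at most 1. At $y=b$ it equals $\epsilon:=\exp\big(-T/(2(I_U+4\delta))\big)$.

Now $f_U$ is the real part of $\int_{-a}^a\Lambda_o\pi e^{i\omega u}du$. Move this integral to the other three sides of the rectangle of height $b$. For all $o$ we obtain

$$|f_U|\le\epsilon g_U+e_U,\qquad e_U:=b\,\pi(a)\big(\Lambda_o(a)+\Lambda_o(-a)\big)+g_U\mathbf 1_{\mathcal T_U^c}.$$

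Since $\mathbb E_0\Lambda_o(\pm a)=1$ and $\pi(a)\le e^{-cJ}$ for large $n$, (4) gives $\mathbb E_0e_U\le e^{-cJ}$. Using $|f_U|\le g_U$, we have $f_U^2/g_U\le\epsilon|f_U|+e_U\le\epsilon^2g_U+2e_U$. Hence

$$\mathbb E_0\big[f_U^2/g_U\big]\le e^{-T/(I_U+4\delta)}+2e^{-cJ}.$$

For $U=V$ this is $o(1/n)$, because $r+6\delta>\kappa+5\delta$ and $J/\log n\to\infty$. For $U=W$ it is $o(1/(1+n_0))$, because $r+6\delta>\beta(1+4\delta)$.

The Hellinger affinity between the two laws of one round is

$$\mathbb E_0\sqrt{g_U^2-f_U^2}\ \ge\ 1-\mathbb E_0[f_U^2/g_U].$$

Affinities multiply over rounds. The total variation distance between the laws of the entire sample under $P_+$ and $P_-$ therefore tends to 0.

### A.3 The Sign Matters in Deployment

Let $d=\mathbb E_0|f_W|$ and $\psi(o)=\prod_k(1-i\lambda\varphi_W(o_k))$. Since $\mathbb E_u\varphi_W=u$,

$$\mathbb E_0[f_W\psi]=\int\cos(\omega u)\,(1-i\lambda u)^J\,\pi(u)\,du .$$

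The inequality $|\log(1+x)-x|\le|x|^2$ for $|x|\le\frac12$ gives $|(1-i\lambda u)^J-e^{-i\omega u}|\le e^{Tu^2}-1$. The $\pi$-integral of this error tends to 0, because $T/J\to0$. By symmetry of $\pi$, the remaining integral is $\int\cos^2(\omega u)\,\pi\,du$. It tends to $\frac12$, because $\omega^2/J=T\to\infty$.

On $\mathcal T_W$ we have $|\psi|\le e^{(1+2\delta)T/2}$, and everywhere $|\psi|\le e^{O(T)}$. With (4), this yields

$$d\ \ge\ \big(\tfrac12-o(1)\big)\,n^{-(1+2\delta)(r+6\delta)/2}. \tag{5}$$

### A.4 Proof of Theorem 1 and Corollary 1

The errors of any fixed classifier under $WP_+$ and $WP_-$ sum to at least 1, and each Bayes error is $(1-d)/2$. The two excess errors thus sum to at least $d$. By Section A.2, one of the two expected excess errors is at least $(\frac12-o(1))d$. Theorem 1 follows from (5), since $\delta$ is arbitrary.

For Corollary 1, let $\Psi=\operatorname{sign}f_W$, with ties broken arbitrarily. Then $Y\Psi=1$ has probability $(1\pm d)/2$, so

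$$\mathcal F'_{P_\pm}(\phi)=\frac1{1+e^{-\phi}}-\frac{1\pm d}2 .$$

The squares of these derivatives sum to at least $d^2/2$ for every $\phi$. The same testing argument completes the proof.

If $\kappa=1$, let all measurements be constant and let $Y=1$ with probability $(1\pm d)/2$, where $d=(n+n_0)^{-1/2}/\log n$. The two sample laws again merge, and both arguments apply with $\Psi\equiv1$. ∎

## Appendix B: Analysis of a Single Receiver

### B.1 Notation

Fix a complex $z\ne1$ with $t=\operatorname{Re}z>0$. Put $B=1+|z|^2$ and $N=B+2t=|1+z|^2$. Let $s$ have density $\frac2\pi\sqrt{(1-s)/s}$ on $(0,1)$, so that it is the square of a semicircle variable. For $L>0$, define

$$\ell(L)=\frac{L-(1-z^2)s}{1-(1-z^2)s},\qquad D(L)=(L-Bs)^2+4t^2s(1-s),\qquad w(L)=\frac{D(L)}{D(1)} . \tag{6}$$

Expanding shows that $D(1)=|1-(1-z^2)s|^2$. The function $w$ is positive and convex in $L$.

For $\operatorname{Re}z_j>0$, let $\zeta_j=(1-s+sz_j^2)^{-1}$. The Stieltjes transform of the semicircle law gives $\mathbb E\zeta_j=2/(1+z_j)$. The identities $\zeta_1-\zeta_2=(z_2^2-z_1^2)s\zeta_1\zeta_2$ and $\zeta_1\zeta_2=\zeta_2+(1-z_1^2)s\zeta_1\zeta_2$ then give

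$$\mathbb E[s\zeta_1\zeta_2]=\frac{2}{(z_1+z_2)(1+z_1)(1+z_2)},\qquad \mathbb E[\zeta_1\zeta_2]=\frac2{z_1+z_2}. \tag{7}$$

The case $z_1=z_2$ follows by continuity.

### B.2 Auxiliary Lemmas

**Lemma 1 (Exact Integrals).** *For $L\ne B$, let $\xi=(L-B)_+$, $\tau=\sqrt{t^2+L\xi}$ and $N_L=B+2\xi+2\tau$. Then*

$$\mathbb E\frac1{D(L)}=\frac1{\tau L},\qquad \mathbb E\frac s{D(L)}=\frac1{\tau N_L},\qquad \mathbb E\frac{s^2}{D(L)}=\frac{\tau+L}{\tau N_L^2}.$$

*Proof.* Let $z_1,z_2$ be the roots of $Lx^2-2\tau x+|L-B|=0$. Both have positive real part. Since $4\tau^2-2L|L-B|=4t^2+2L(L-B)$,

$$\frac{L^2}{\zeta_1\zeta_2}=L^2(1-s)^2+\big(4t^2+2L(L-B)\big)s(1-s)+(L-B)^2s^2=D(L).$$

Also $z_1+z_2=2\tau/L$ and $L(1+z_1)(1+z_2)=N_L$. The first two formulas now follow from (7).

With $B'=B+2\xi$, we have

$$D(L)=L^2-2(LB'-2\tau^2)s+(B'^2-4\tau^2)s^2,$$

where $B'^2-4\tau^2=|1-z^2|^2\ne0$. Divide by $D(L)$, take expectations, and use $N_L=B'+2\tau$ to obtain the third formula. ∎

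**Lemma 2 (Contraction).** *Let $(L,\lambda)$ be a finitely supported random pair, independent of $s$, with $L>0$, $\lambda\in\mathbb C$, $\mathbb EL=1$ and $\mathbb E\lambda=\alpha$. Then*

$$\mathbb E\,\frac{|\lambda-\alpha(1-z^2)s|^2}{D(L)}\ \le\ |\alpha|^2+\frac1t\,\mathbb E\,\frac{|\lambda-\alpha L|^2}{L}.$$

*Proof.* We first show that, for fixed $L>0$ and $a,b\in\mathbb C$,

$$\mathbb E\,\frac{|a-bs|^2}{D(L)}\le\frac{|a-Lb/N|^2}{tL}+\frac{|b|^2}{N^2}. \tag{8}$$

For $L<B$, Lemma 1 gives equality. The case $L=B$ follows by Fatou's lemma.

For $L>B$, consider both sides as positive definite forms in $(a,-b)$. The inverse matrix of the left side is

$$\begin{pmatrix}L(\tau+L)&-LN_L\\-LN_L&N_L^2\end{pmatrix},$$

and that of the right side is the same with $(t,N)$ in place of $(\tau,N_L)$. The first inverse minus the second has positive diagonal entries. Its determinant is zero, because

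$$(\tau-t)(N_L+N)=2L(\tau-t)+2L\xi=L(N_L-N).$$

The difference is thus positive semidefinite. Inversion reverses the order, which proves (8).

Apply (8) with $a=\lambda$ and $b=\alpha(1-z^2)$. Put $e=(1-z^2)/N=(1-z)/(1+\bar z)$. Since $\mathbb E(\lambda-\alpha L)=0$ and $\mathbb EL=1$,

$$\mathbb E\frac{|\lambda-\alpha Le|^2}{L}=\mathbb E\frac{|\lambda-\alpha L|^2}{L}+|\alpha|^2|1-e|^2 .$$

Finally, $|1-e|^2/t+|e|^2=(4t+|1-z|^2)/|1+z|^2=1$. ∎

**Lemma 3 (Small Moments).** *If $0<\eta\le\min\{1,t\}$ and $0<\gamma\le\frac12$, then for every $L>0$,*

$$\mathbb E\,w(L)^\gamma\le1+\frac{4\gamma}N(L-1)+\frac{32\gamma^2}{\eta}(\sqrt L-1)^2 .$$

*Proof.* We have $\partial_L\log D=2(L-Bs)/D$, whose modulus is at most $2/\sqrt D$. By Lemma 1, its $L^2$ norm is at most $2/\sqrt{tL}$ for $L\ne B$. Integrating from 1 to $L$ gives

$$\mathbb E(\log w)^2\le16(\sqrt L-1)^2/t. \tag{9}$$

Lemma 1 also gives $\mathbb E\,\partial_L\log D=4(\xi+\tau)/(\tau N_L)$. This equals $4/N$ for $L<B$. It is at most $4/N$ for $L>B$, because

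$$\tau(N_L-N)=2\tau\xi+2\tau(\tau-t)\ge2t\xi+(\tau^2-t^2)\ge\xi N .$$

Since $1<B$, integration yields $\mathbb E\log w\le4(L-1)/N$.

Write $w^\gamma=1+\gamma\log w+\Phi(\gamma\log w)$, where $\Phi(y)=e^y-1-y$. On $\{w\le1\}$, use $\Phi(y)\le y^2/2$ and (9). The contribution of this event to $\mathbb E\Phi$ is at most $8\gamma^2(\sqrt L-1)^2/\eta$.

On $\{w>1\}$, put $\Delta=\sqrt w-1$. The power series of $\Phi$ gives

$$\Phi(\gamma\log w)\le4\gamma^2\,\Phi(\log\sqrt w)=4\gamma^2\big(\Delta-\log(1+\Delta)\big)\le4\gamma^2\min\{\Delta,\Delta^2\}.$$

The function $\sqrt{D(L)}$ is 1-Lipschitz in $L$, so $\Delta\le|L-1|/\sqrt{D(1)}$. Moreover $\mathbb E[1/D(1)]=1/t$. The contribution of this event is therefore at most

$$\frac{4\gamma^2}\eta\min\{|L-1|,(L-1)^2\}\le\frac{24\gamma^2}{\eta}(\sqrt L-1)^2 .$$

Adding the two contributions proves the lemma. ∎

## Appendix C: Proof of the Transfer Inequality

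### C.1 Reduction and Analytic Family

Let $P_i=\bigotimes_{k\le K}\theta_{ik}$ for $i\le M$. Let $h_i$ be real numbers with $|h_i|\le\mu_i$, where $\sum_i\mu_i=1$. Put

$$h=\sum_ih_iP_i,\qquad \rho=\sum_i\mu_iP_i,\qquad \chi^2=\sum_y\frac{(Vh)(y)^2}{(V\rho)(y)}\le1,$$

with $0/0=0$. We prove

$$\|Wh\|_1\le M^{16/(\eta^2\kappa)}\,\chi^{(1-\eta)^2\kappa}. \tag{10}$$

Theorem 2 is the case $h=(P-Q)/2$, $\rho=(P+Q)/2$ and $M=2m$. There $\|Wh\|_1=\mathrm{TV}(WP,WQ)$ and $\chi\le H(VP,VQ)$.

Both sides of (10) are continuous in the parameters, since $|Vh|\le V\rho$. We may therefore assume that all $\mu_i$ and $\theta_{ik}$ are strictly positive. After a generic perturbation of the $h_i$, we may also assume that $Wh$ and $Vh$ have no zeros.

Draw $x$ from the distribution $\nu=|Wh|/\|Wh\|_1$. Let $R_k$ be the conditional law of $x_k$ given $x_1,\dots,x_{k-1}$, and set

$$L_{ik}=\frac{(W_k\theta_{ik})(x_k)}{R_k(x_k)} .$$

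Independently of $x$, draw independent copies $s_1,\dots,s_K$ of $s$. Also declare each coordinate *frozen* independently with probability $\eta\kappa$. The *past* of coordinate $k$ consists of all these variables for coordinates $1,\dots,k-1$. Given the past, $L_{ik}$ has mean 1.

On a frozen coordinate, set $\ell_{ik}=w_{ik}=L_{ik}$. On the others, set $\ell_{ik}=\ell(L_{ik})$ and $w_{ik}=w(L_{ik})$, using (6) with $s=s_k$. Define

$$F(z)=\sum_ih_i\prod_k\ell_{ik},\qquad Z(z)=\sum_i\mu_i\prod_kw_{ik}.$$

For each realization, $F$ is analytic in $\operatorname{Re}z>0$. It is bounded on $\operatorname{Re}z\ge\eta$, because

$$\ell(L)=1+\frac{L-1}{1-s+sz^2},\qquad |1-s+sz^2|\ge s(\operatorname{Re}z)^2 .$$

At $z=1$ we have $\ell_{ik}=L_{ik}$, and hence

$$|F(1)|=\frac{|(Wh)(x)|}{\nu(x)}=\|Wh\|_1 . \tag{11}$$

We now bound $F$ on the lines $\operatorname{Re}z=\eta$ and $\operatorname{Re}z=t_1$, where $t_1=1/((1-\eta)\kappa)>1$.

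### C.2 Growth of the Weights

Let $\gamma=\eta^2\kappa/32$. Concavity gives

$$L^\gamma\le1+2\gamma(\sqrt L-1)=1+\gamma(L-1)-\gamma(\sqrt L-1)^2 .$$

Use this bound on frozen coordinates and Lemma 3 on the others. The linear terms have conditional mean zero. The total coefficient of $(\sqrt{L_{ik}}-1)^2$ is at most $-\eta\kappa\gamma+32\gamma^2/\eta=0$. Thus $\mathbb E[w_{ik}^\gamma\mid\text{past}]\le1$ on both lines.

By subadditivity of $y\mapsto y^\gamma$, it follows that $\mathbb EZ^\gamma\le\sum_i\mu_i^\gamma\le M$. Jensen's inequality then gives

$$\mathbb E\log Z(z)\le\frac{\log M}\gamma . \tag{12}$$

### C.3 Comparison with the Training Links

Fix $k$ and its past. Let $a_i\in\mathbb C$ and $c_i>0$, with $\sum_ic_i=1$. Put

$$\alpha=\sum_ia_i,\qquad \bar\theta=\sum_ic_i\theta_{ik},\qquad v=\sum_ia_i\theta_{ik}-\alpha\bar\theta .$$

The vector $v$ has sum zero. The variables $L=\sum_ic_iL_{ik}$ and $\lambda=\sum_ia_iL_{ik}$ satisfy

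$$\mathbb EL=1,\qquad \mathbb E\lambda=\alpha,\qquad \mathbb E\frac{|\lambda-\alpha L|^2}L=I_{W_k}(\bar\theta,v).$$

Consider the ratio $|\sum_ia_i\ell_{ik}|^2/\sum_ic_iw_{ik}$. If $k$ is frozen, it equals $|\lambda|^2/L$, whose mean is $|\alpha|^2+I_{W_k}(\bar\theta,v)$. Otherwise, convexity of $w$ bounds it by $|\lambda-\alpha(1-z^2)s_k|^2/D(L)$, to which Lemma 2 applies. Together these give

$$\mathbb E\,\frac{|\sum_ia_i\ell_{ik}|^2}{\sum_ic_iw_{ik}}\le|\alpha|^2+\Big(\eta\kappa+\frac1{\operatorname{Re}z}\Big)I_{W_k}(\bar\theta,v). \tag{13}$$

**Left line.** With a single component we have $v=0$, so (13) gives $\mathbb E[|\ell_{ik}|^2/w_{ik}\mid\text{past}]\le1$. By Cauchy–Schwarz and $|h_i|\le\mu_i$,

$$\mathbb E\frac{|F|^2}Z\le\sum_i\mu_i\,\mathbb E\prod_k\frac{|\ell_{ik}|^2}{w_{ik}}\le1 . \tag{14}$$

**Right line.** Here $\eta\kappa+1/t_1=\kappa$. By (1), the right side of (13) is at most

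$$|\alpha|^2+I_{V_k}(\bar\theta,v)=\sum_y\frac{|\sum_ia_i(V_k\theta_{ik})(y)|^2}{\sum_ic_i(V_k\theta_{ik})(y)} .$$

By homogeneity, the resulting inequality holds without the normalization $\sum_ic_i=1$. For $0\le k\le K$, define

$$\Xi_k=\mathbb E\sum_{y_{k+1},\dots,y_K}\frac{\big|\sum_ih_i\prod_{j\le k}\ell_{ij}\prod_{j>k}(V_j\theta_{ij})(y_j)\big|^2}{\sum_i\mu_i\prod_{j\le k}w_{ij}\prod_{j>k}(V_j\theta_{ij})(y_j)} .$$

Fix the past of $k$ and $y_{k+1},\dots,y_K$, and absorb all factors with $j\ne k$ into $a_i$ and $c_i$. The inequality just proved shows that $\Xi_k\le\Xi_{k-1}$. Therefore

$$\mathbb E\frac{|F|^2}Z=\Xi_K\le\Xi_0=\chi^2 . \tag{15}$$

### C.4 Interpolation

We use Hirschman's form of the three-lines theorem [15, Ch. V, §4]. If $F$ is analytic near the strip $\eta\le\operatorname{Re}z\le t_1$ and bounded on it, then

$$\log|F(1)|\le\int\log|F(z)|\,d\varpi(z).$$

Here $\varpi$ is the harmonic measure at 1. It is a probability measure on the two boundary lines and gives the right line mass

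$$\frac{1-\eta}{t_1-\eta}\ \ge\ (1-\eta)^2\kappa .$$

Write $\log|F|=\frac12\log(|F|^2/Z)+\frac12\log Z$ and take expectations. The bounds on $\mathbb E[|F|^2/Z]$ and $\mathbb EZ^\gamma$ make the positive parts integrable, so Fubini's theorem applies. Equations (11), (12), (14) and (15), Jensen's inequality and $\chi\le1$ give

$$\log\|Wh\|_1\le(1-\eta)^2\kappa\log\chi+\frac{\log M}{2\gamma}.$$

This is (10). ∎

## Appendix D: Proof of the Upper Bound

We use the standard sieve likelihood argument [16]. Let $a=\max\{m,A\}$ and $G=2a(K+2)n$. Let $\mathcal G\subset\mathcal M_m$ consist of the models whose mixing weights and component probabilities are positive multiples of $1/G$. Then $\log|\mathcal G|\le m(K+2)A\log G$.

Every probability vector $v$ of length at most $a$ has a grid version $v^\circ\ge(1-a/G)v$. To obtain it, take the entries $(\lfloor(G-a)v_x\rfloor+1)/G$ and add the leftover mass to one of them. Hence for each $P\in\mathcal M_m$, some $P^\circ\in\mathcal G$ satisfies $VP^\circ\ge(1-a/G)^{K+2}\,VP$. On $n$ rounds, the likelihood of $P^\circ$ is at least half that of $P$. The same is then true of the likelihood maximizer $\hat P$ over $\mathcal G$.

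For fixed $Q\in\mathcal G$, apply Markov's inequality to the square root of the likelihood ratio. The ratio is at least $\frac12$ with probability at most $\sqrt2\,e^{-nH^2(VQ,VP)/2}$. A union bound and integration of the tail give

$$\mathbb E\,H^2(V\hat P,VP)\le\frac2n\big(\log|\mathcal G|+2\big).$$

Output the Bayes classifier of $W\hat P$. Its excess error under $WP$ is at most $2\,\mathrm{TV}(W\hat P,WP)$. Apply Theorem 2, treating the label as one more coordinate with identity links. Jensen's inequality then gives (3).

For pure dropouts, let $S$ be the set of arrivals, and let $\hat\mu_i$ and $\hat\theta_{ik}$ be the fitted parameters, with $k=0$ for the label. The classifier maximizes over $y$ the score

$$\sum_{i\le m}\hat\mu_i\,\hat\theta_{i0}(y)\exp\Big(\sum_{k\in S}\log\hat\theta_{ik}(x_k)\Big).$$

This score depends only on $|S|$ and the mean over $k\in S$ of the embeddings $(\log\hat\theta_{ik}(x_k))_{i\le m}$. ∎
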